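# The Minimax Error of Returns-to-Scale Classification for Convex Technologies Sampled without Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data Envelopment Analysis assigns increasing, constant or decreasing returns to scale to a DMU (Decision Making Unit) on the basis of a sample. We determine how often this assignment can be wrong, and how often any method must be wrong. The setting is a convex technology with $d$ inputs and outputs in all, $n$ independent DMUs observed without noise, and the input oriented radial projection. Let $D$ be the least share of the population, over all weights, whose output-input ratio exceeds that of the DMU's true target. It is positive whenever the true returns are not constant. We prove that DEA errs with probability at most $\Pr\{\mathrm{Bin}(n,D)\le d-2\}$, with no assumption of smoothness or of a density. For fixed $d$ and $0<\Delta<1/3$, over populations with nonconstant returns and $D\ge\Delta$, the ratio of the worst error of DEA to that of the best method tends to one. Under a local support condition and null hyperplanes, DEA also has the best error exponent of any consistent method at each population with nonconstant returns. Under density bounds, with optimal scales inside the range studied, the input wasted at misclassified frontier points has minimax order $n^{-2/d}$, and DEA attains it.

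**Keywords:** DEA, returns to scale, most productive scale size, minimax error

## 1 Introduction

Returns to scale entered DEA through Banker (1984), Banker, Charnes and Cooper (1984) and Färe, Grosskopf and Lovell (1985). Banker and Thrall (1992) expressed the classification by the signs of the intercepts of supporting hyperplanes. Tone (1996; erratum 2005) showed that a reference set never contains both a DMU with increasing returns and one with decreasing returns, and used this to classify inefficient DMUs. Krivonozhko, Førsund and Lychev (2012) and Mehdiloozad and Sahoo (2015) refined the treatment of faces and multiple projections.

These methods classify the frontier spanned by the data. A manager who is advised to expand or contract needs the class on the true frontier, and Førsund and Hjalmarsson (2004) have questioned how informative the optimal scales found by DEA are. The statistical literature offers convergence rates for scores and tests of constant returns. We know of no finite-sample bound on the probability that a given DMU receives the wrong class, and of no result saying whether another method could do better.

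This paper answers both questions for convex technologies sampled independently and without noise. The starting point is a counterpart of Tone's observation for two nested technologies: the estimated and true classes can differ only if the true target attains the best output-input ratio in the sample under some weights. This yields a binomial error bound (Theorem 3). We then prove that the classification is optimal in three senses.

1. Over populations with nonconstant returns and a fixed margin $\Delta<1/3$, its worst error is asymptotically minimax, including the constant (Theorem 4).
2. At each population with nonconstant returns that fills the technology near the target and puts no mass on hyperplanes, its error exponent for an interior DMU is the best among consistent methods (Theorem 5).
3. Under density bounds, with optimal scales inside the range studied, its loss over the frontier has the minimax order $n^{-2/d}$ (Theorem 6). Variable returns scores converge at the slower rate $n^{-2/(d+1)}$ (Kneip, Park and Simar, 1998).

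Sections 2 and 3 contain definitions and a known combinatorial theorem. The error bound is derived in Section 4, and Section 5 proves the optimality theorems. A numerical example follows in Section 6. Section 7 treats other orientations, and Section 8 compares the results with earlier work.

## 2 The Model

An activity $z=(x,y)$ has $m\ge1$ inputs and $s\ge1$ outputs, and $d=m+s$. The symbol $e$ denotes a vector of ones. We fix the DMU under evaluation, $z_o=(x_o,y_o)>0$.

### 2.1 Returns to Scale

A nonempty compact set $A$ of positive activities generates the technology

$$(1)\qquad P(A)=\{(x,y)\mid x\ge x',\ y\le y'\text{ for some }(x',y')\in\operatorname{conv}A\}.$$

For $\beta>0$ we put

$$(2)\qquad \varphi_A(\beta)=\min\{\alpha\mid(\alpha x_o,\beta y_o)\in P(A)\},\qquad \theta_C(A)=\min_{\beta>0}\varphi_A(\beta)/\beta .$$

The function $\varphi_A$ is convex, lower semicontinuous, bounded away from zero, and infinite for large $\beta$. Hence the minimizers of $\varphi_A(\beta)/\beta$ form a compact interval $M(A)$. They are the most productive scale sizes of Banker (1984).

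For finite $A$, $\varphi_A(1)$ is the BCC (variable returns) score and $\theta_C(A)$ is the CCR (constant returns) score. By linear programming duality,

$$(3)\qquad \theta_C(A)=\max\{uy_o\mid vx_o=1,\ uy\le vx\text{ on }A,\ v\ge0,\ u\ge0\}.$$

**Definition 1 (Class)**
*The class of $z_o$ with respect to $A$ is* IRS *(increasing) if $M(A)\subset(1,\infty)$,* CRS *(constant) if $1\in M(A)$, and* DRS *(decreasing) if $M(A)\subset(0,1)$.*

For finite $A$ containing $z_o$, the optimal BCC multipliers $(v,u,u_0)$ give exactly the supporting lines $\beta\mapsto(uy_o)\beta-u_0$ of $\varphi_A$ at $1$. So IRS means that every optimal $u_0$ is negative, and DRS that every one is positive. This is the Banker–Thrall test at the radial projection.

### 2.2 Populations and the Margin

A *population* is a probability measure $\mu$ whose support $S$ is a compact set of positive activities with $z_o\in P(S)$. The true technology is $T=P(S)$, and the *true class* is the class with respect to $S$. The true score is $\theta=\varphi_S(1)$, and the *true target* is $z^*=(\theta x_o,y_o)$.

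We observe independent draws $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, from $\mu$. The *DEA class* is the class with respect to $A_n=\{z_o,Z_1,\dots,Z_n\}$. A *method* is any measurable, possibly randomized, rule that names a class from these data.

*Weights* are pairs $(v,u)$ of nonnegative, nonzero row vectors. An activity $(x',y')$ *outranks* $(x,y)$ under $(v,u)$ if $uy'/vx'>uy/vx$.

**Definition 2 (Margin)**
*For a positive activity $z$, let*

$$(4)\qquad D(z)=\inf_{(v,u)}\mu\{z'\mid z'\text{ outranks }z\text{ under }(v,u)\}.$$

*The* margin *of the population is $D=D(z^*)$.*

This is a population version of the best ranking of Salo and Punkka (2011). It is also a form of angular halfspace depth (Liu and Singh, 1992).

**Lemma 1** *The infimum in* (4) *is attained. If the true class is IRS or DRS, then $D>0$.*

*Proof.* We may restrict the weights to

$$(5)\qquad W(z)=\{(v,u)\ge0\mid vx=uy=1\},$$

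a compact convex set of dimension $d-2$. There the probability in (4) equals $\mu\{uy'>vx'\}$, which is lower semicontinuous by Fatou's lemma. So the infimum is attained.

If $D=0$, some $(v,u)\in W(z^*)$ satisfies $uy\le vx$ on $S$, hence on $T$. This gives $\varphi_S(\beta)\ge\theta\beta$ for all $\beta$, so $1\in M(S)$. □

Throughout, we write

$$(6)\qquad B_n(p)=\Pr\{\mathrm{Bin}(n,p)\le d-2\}.$$

This is a continuous, nonincreasing function of $p$.

## 3 Intersections of Convex Sets

The following theorem is due to Kalai (1984) and Eckhoff (1985).

**Theorem 1 (Upper Bound Theorem)**
*Consider $N\ge k+r$ convex sets in $R^k$, no $k+r+1$ of which have a common point. The number of $n$-member subfamilies with a common point is at most $\sum_{i=0}^{k}\binom{N-r}{i}\binom{r}{n-i}$.*

**Lemma 2** *Let $z$ be a fixed positive activity. The probability that there exist weights under which none of $Z_1,\dots,Z_n$ outranks $z$ is at most $B_n(D(z))$.*

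*Proof.* We may assume $D(z)>0$. Fix $0<p<D(z)$, extend the sample to size $N$, and put

$$K_i=\{(v,u)\in W(z)\mid uY_i\le vX_i\},\qquad r=\lceil(1-p)N\rceil.$$

The law of large numbers holds uniformly over halfspaces. So, with probability tending to one as $N\to\infty$, no point of $W(z)$ lies in more than $r$ of the $K_i$.

By symmetry, the probability in the lemma is the expected fraction of $n$-member subfamilies of the $K_i$ that have a common point. By Theorem 1 with $k=d-2$, it is at most

$$\binom Nn^{-1}\sum_{i=0}^{d-2}\binom{N-r}{i}\binom{r}{n-i}+o(1),$$

which tends to $B_n(p)$. Finally let $p\uparrow D(z)$. □

## 4 The Error of the DEA Class

**Theorem 2 (Characterization of Reliable Classes)**

1. *Let $A$ and $S$ be nonempty compact sets of positive activities with $A\subset P(S)$. If $\theta_C(A)<\varphi_S(1)<\infty$, then $A$ and $S$ give $z_o$ the same class, and it is not CRS.*
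2. *Let $A$ be finite and $0<\theta<\theta_C(A)$. Then each of the three classes occurs for some finite $S\supset A$ with $\varphi_S(1)=\theta$.*

*Proof.* For the first part, put $\theta=\varphi_S(1)$. The set $J=\{\beta>0\mid\varphi_S(\beta)<\theta\beta\}$ is an interval that does not contain $1$. Since $\varphi_S\le\varphi_A$ and $\theta_C(S)\le\theta_C(A)<\theta$, it contains both $M(A)$ and $M(S)$. So these lie on the same side of $1$.

For the second part, take $(v,u)$ optimal in (3) and put $u'=\theta u/\theta_C(A)$. Then $u'y<vx$ on $A$. For $c$ close to $1$, the halfspace $cu'y-vx\le(c-1)\theta$ therefore contains $A$. Form $S$ by adding to $A$ the points $(\theta(c\beta-c+1)x_o,\beta y_o)$ with $\beta=1/2$ and $\beta=3/2$. Both lie on the boundary of the halfspace. Hence

$$\varphi_S(\beta)/\beta\ge\theta\bigl(c+(1-c)/\beta\bigr),$$

with equality on $[1/2,3/2]$. Thus $\varphi_S(1)=\theta$, and the class is IRS, CRS or DRS according as $c<1$, $c=1$ or $c>1$. □

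The first part has an immediate use. Take any lower confidence bound for the true score, and report the DEA class only when that bound exceeds the CCR score. A wrong class is then reported only when the confidence bound fails.

**Theorem 3 (Error Bound)**
*For every population and every $n$, the DEA class differs from the true class with probability at most $B_n(D)$.*

*Proof.* If the classes differ, Theorem 2 gives $\theta\le\theta_C(A_n)$. Weights that are optimal in (3) then satisfy

$$\frac{uY_i}{vX_i}\le1\le\frac{\theta_C(A_n)}{\theta}=\frac{uy_o}{v(\theta x_o)}\qquad(i=1,\dots,n).$$

No $Z_i$ outranks $z^*$ under these weights, and Lemma 2 applies. □

By Lemma 1, the error tends to zero exponentially whenever the true class is IRS or DRS.

## 5 Optimality of the DEA Class

### 5.1 The Minimax Error

Let $\mathcal P(\Delta)$ be the set of populations whose true class is IRS or DRS and whose margin is at least $\Delta$. Define

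$$(7)\qquad R_n(\Delta)=\inf_{\text{methods}}\ \sup_{\mu\in\mathcal P(\Delta)}\Pr\nolimits_\mu\{\text{the method errs}\}.$$

The methods may depend on $\Delta$.

**Theorem 4 (Minimax Error)**
*Let $0<\Delta<1/3$. For all $m$, $s$ and $n$,*

$$(8)\qquad \tfrac12B_n(2\Delta)\le R_n(\Delta)\le B_n(\Delta).$$

*For fixed $m$, $s$ and $\Delta$,*

$$(9)\qquad \lim_{n\to\infty}R_n(\Delta)/B_n(\Delta)=1.$$

*In particular, the worst error of DEA over $\mathcal P(\Delta)$ is $(1+o(1))R_n(\Delta)$.*

The lower bounds use industries with one type of small DMU and a cloud of large ones. Choose units of measurement so that $z_o=(3e,e)$. Let

$$E=\{w=(w_x,w_y,w_h)\in R^m\times R^s\times R\mid ew_x=ew_y=0\},$$

a Euclidean space of dimension $k=d-1$. For $0<\varepsilon\le1/4$ and $|w|\le1$, put

$$(10)\qquad a=(1-\varepsilon)(e,e),\qquad F(w)=2\bigl(e+\varepsilon w_x,\ (1+\varepsilon^2w_h)e+\varepsilon w_y\bigr).$$

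The map $F$ is injective, and every $F(w)$ dominates $z_o$. Given a law $\gamma$ on the unit ball of $E$ and $0<q<1$, let $\mu[\gamma,q]$ be the following population. With probability $1-q$ it yields $a$. Otherwise it yields $F(w)$ with $w\sim\gamma$.

**Lemma 3**

1. *Suppose $\gamma\{\ell\cdot w>4\varepsilon\}\ge p>0$ for every unit vector $\ell\in E$. Then $\mu[\gamma,q]$ has IRS and $D\ge qp$.*
2. *Suppose some unit vector $\ell\in E$ with $\ell_h\ge d\varepsilon$ satisfies $\ell\cdot w<0$ on the support of $\gamma$. Then $\mu[\gamma,q]$ has DRS and $D\ge1-q$.*

*Proof.* In the first case, the convex hull of the support of $\gamma$ contains the ball of radius $4\varepsilon$. So $T$ contains an activity $(\alpha e,\beta e)$ with $\beta/\alpha=1+4\varepsilon^3$.

Any $(\alpha e,\beta e)\in T$ is dominated by a convex combination that puts some weight $\lambda$ on the large DMUs. Averaging the input coordinates, and then the output coordinates, gives

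$$\alpha\ge\alpha_\lambda:=(1-\lambda)(1-\varepsilon)+2\lambda,\qquad\beta\le\alpha_\lambda+2\lambda\varepsilon^2 .$$

If $\alpha<\beta\le1$, then $\alpha_\lambda<1$, so $\lambda<\varepsilon$ and $\beta/\alpha\le1+3\varepsilon^3$. Hence the class is IRS, and $z^*=(e/\rho,e)$ with $\rho\le1+3\varepsilon^3$.

Under weights normalized by $ve=ue=1$, the activity $F(w)$ outranks $z^*$ exactly when

$$\varepsilon^2w_h+\varepsilon(uw_y-\rho vw_x)>\rho-1 .$$

The left side is a linear form on $E$ of norm at least $\varepsilon^2$. It exceeds $4\varepsilon^3$ with $\gamma$-probability at least $p$. Thus $D\ge qp$.

In the second case, take $v=e/m-\varepsilon\ell_x/\ell_h$ and $u=e/s+\varepsilon\ell_y/\ell_h$. These are positive, and $ve=ue=1$. The form $uy-vx$ vanishes at $a$ and equals $2\varepsilon^2(\ell\cdot w)/\ell_h<0$ at the other support points. Hence every $(\alpha e,\beta e)\in T$ has $\beta\le\alpha$, with equality only at $a$. So $M(S)=\{1-\varepsilon\}$ and the class is DRS. Moreover $z^*=(\alpha e,e)$ with $\alpha>1$, and $a$ outranks it under all weights. □

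*Proof of Theorem 4.* The upper bound follows from Theorem 3. For the lower bounds, fix a method whose worst error over $\mathcal P(\Delta)$ is $R$, and fix $q\in(2\Delta,1-\Delta)$. Let $\gamma$ be uniform on the unit ball of $E$. We write $N$ for the number of large DMUs in the sample, and $w^1,\dots,w^N$ for the corresponding draws from $\gamma$.

*Step 1: the lower bound in* (8). Fix $L>0$. For $b\in E$ with $b_h=0$ and $|b|\le L$, let $\gamma_b^+$ and $\gamma_b^-$ be the laws of

$$\frac{(w_x,\ w_y,\ w_h+b\cdot w)}{2+L}\qquad\text{and}\qquad\frac{(w_x,\ w_y,\ -1+b\cdot w)}{2+L},\qquad w\sim\gamma .$$

The first map is linear, and its inverse is bounded uniformly in $b$. So Lemma 3(1) applies to all the $\gamma_b^+$, with $p\to1/2$ as $\varepsilon\to0$. For small $\varepsilon$, Lemma 3(2) applies to all the $\gamma_b^-$, with $\ell$ proportional to $(-b_x,-b_y,1)$. Thus, for small $\varepsilon$, all the populations $\mu[\gamma_b^\pm,q]$ belong to $\mathcal P(\Delta)$, with IRS for the plus sign and DRS for the minus sign.

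Draw $b$ uniformly from its $(d-2)$-dimensional ball. If $N\le d-2$, the vectors $(w^i_x,w^i_y)$ are almost surely linearly independent. There is then a $b'\in E$, with $b'_h=0$ and not depending on $b$ or $L$, such that $b'\cdot w^i=w_h^i+1$ for all $i$. The plus data at $b$ coincide with the minus data at $b+b'$.

As $L\to\infty$, the total variation distance between the law of $b$ and its translate by $b'$ tends to zero. By dominated convergence, the two mixture laws of the data have common mass at least $B_n(q)-o(1)$. The two average errors add up to at least this mass, so $2R\ge B_n(q)$. Now let $q\downarrow2\Delta$.

*Step 2: truncations.* Let $\mu=\mu[\gamma,q]$ and $0<\eta<1$. For a unit vector $\ell$ with $\ell_h\ge\eta$, put

$$G_\ell=\{a\}\cup\{F(w)\mid\ell\cdot w\le-\eta\},\qquad\nu_\ell=\mu(\,\cdot\mid G_\ell).$$

By Lemma 3, for small $\varepsilon$ the population $\mu$ and all the $\nu_\ell$ belong to $\mathcal P(\Delta)$. The former has IRS and the latter have DRS. Also $\mu(G_\ell)\le1-q/2\le1-\Delta$.

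Let $\sigma$ be the uniform law on the hemisphere $\{|\ell|=1,\ \ell_h>0\}$, and put

$$\Sigma_\eta=\sigma\{\ell\mid\ell_h\ge\eta,\ Z_1,\dots,Z_n\in G_\ell\}.$$

If $I$ is the event that the method answers IRS, Fubini's theorem gives

$$\mathrm E_\mu[1_I\Sigma_\eta]=\int_{\ell_h\ge\eta}\mu(G_\ell)^n\Pr\nolimits_{\nu_\ell}(I)\,d\sigma(\ell)\le(1-\Delta)^nR .$$

Since $\Pr_\mu(I^c)\le R$, Markov's inequality yields, for $t>0$,

$$\Pr\nolimits_\mu\{\Sigma_\eta>t\}\le R\bigl(1+(1-\Delta)^n/t\bigr).$$

The law of $\Sigma_\eta$ does not depend on $\varepsilon$. As $\eta\downarrow0$, it increases to

$$\Sigma=\sigma\{\ell\mid\ell\cdot w^i<0,\ i=1,\dots,N\}.$$

Let $\eta\downarrow0$ and then $q\downarrow2\Delta$, and take $t=t_n=(1-\Delta)^{n/2}$. We obtain

$$(11)\qquad R\ge\frac{\Pr\{\Sigma>t_n\}}{1+t_n},\qquad\text{where }N\sim\mathrm{Bin}(n,2\Delta).$$

*Step 3: counting cells.* We use the sign argument of Wendel (1962). Identify the hemisphere with the affine space $\{\ell_h=1\}$, of dimension $d-2$. The $N$ hyperplanes $\ell\cdot w^i=0$ are almost surely in general position, so they cut it into $\sum_{i\le d-2}\binom Ni$ cells.

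Given the hyperplanes, the $2^N$ choices of signs of the $w^i$ are equally likely. Each cell is the set $\{\ell\mid\ell\cdot w^i<0\text{ for all }i\}$ for exactly one choice. Therefore

$$\Pr\{\Sigma>0\mid N\}=\Pr\{\mathrm{Bin}(N,1/2)\le d-2\mid N\},$$

and averaging over $N$ gives $\Pr\{\Sigma>0\}=B_n(\Delta)$.

Let $\pi_n$ be the probability that $n$ such hyperplanes create a cell of measure at most $t_n$. The number of cells depends only on $N$, and adding hyperplanes cannot enlarge the smallest cell. The same argument therefore gives $\Pr\{0<\Sigma\le t_n\mid N\}\le\pi_n\Pr\{\Sigma>0\mid N\}$. Hence

$$(12)\qquad\Pr\{\Sigma>t_n\}\ge(1-\pi_n)B_n(\Delta).$$

*Step 4: $\pi_n\to0$.* Put $w^0=(0,0,1)$ and $\delta=2k\,t_n^{1/k}$. Take $n\ge k$ so large that $\delta\le1$. Suppose that every $k$ of the vectors $w^0,\dots,w^n$ have determinant at least $\delta$ in absolute value.

A cell spans a pointed cone $\{\ell\mid\pm w^i\cdot\ell\ge0,\ 0\le i\le n\}$ with nonempty interior. Choose linearly independent unit vectors $r_1,\dots,r_k$ on its extreme rays. Each $r_j$ is orthogonal to $k-1$ of the $w^i$. Since all $|w^i|\le1$, the determinant condition gives $|w^i\cdot r_j|\ge\delta$ for every other $i$.

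No $w^i$ is orthogonal to all the $r_j$. Their mean $\bar r$ therefore satisfies $\pm w^i\cdot\bar r\ge\delta/k$ for every $i$. The ball of radius $\delta/k$ about $\bar r$ lies in the cone and in the ball of radius $2$ about the origin. So the cell has $\sigma$-measure at least $2(\delta/2k)^k>t_n$.

The absolute value of a determinant is a product of $k$ successive distances to spans, where we put $w^0$ first if it occurs. A draw from $\gamma$ lies within distance $x$ of a given proper subspace with probability $O(x)$. Hence $\pi_n=O(n^k\delta^{1/k})$. This tends to zero because $\delta$ is exponentially small. Now (11) and (12) prove (9). □

**Corollary 1** *Let $0<\Delta\le1/4$ and $0<\delta\le1/4$. The least $n$ with $R_n(\Delta)\le\delta$ is of order $(d+\log(1/\delta))/\Delta$, with absolute constants. DEA attains this order.*

*Proof.* Markov's inequality gives $B_n(\Delta)\le2^d(1-\Delta/2)^n$, which proves sufficiency. Necessity follows from (8), because $B_n(2\Delta)\ge\exp(-4n\Delta)$ and $B_n(2\Delta)\ge1-2n\Delta/(d-1)$. □

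### 5.2 The Error Exponent at a Given Population

Call a sequence of methods *consistent* if its error tends to zero at every population whose true class is IRS or DRS. DEA is consistent by Lemma 1 and Theorem 3.

**Theorem 5 (Optimal Exponent)**
*Suppose that the true class is IRS or DRS and that $z_o$ is interior to $T$. Suppose also that $\mu$ gives no mass to hyperplanes, and that $S$ contains all points of $T$ in some neighborhood of $z^*$. Then $0<D<1$ and*

$$(13)\qquad\lim_{n\to\infty}\tfrac1n\log\Pr\nolimits_\mu\{\text{DEA errs}\}=\log(1-D).$$

*For every consistent sequence of methods, the corresponding lower limit is at least $\log(1-D)$.*

*Proof.* Take weights attaining $D$, scaled so that $vx_o=1$ and $uy_o=\theta$. Then $\mu\{uy\le vx\}=1-D$.

The points $(\alpha x_o,y_o)$ with $\theta<\alpha\le1$ are interior to $T$. Those near $z^*$ are therefore interior to $S$. Fix one of them, $z''$. It satisfies $uy<vx$, so $D<1$.

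Suppose the true class is IRS, and take $c>1$ close to $1$. Choose an interior point $z'=(\alpha'x_o,\beta'y_o)$ of $S$ with $\beta'<1$, so close to $z^*$ that $u_0:=c\theta\beta'-\alpha'>0$. Put

$$G=\{(x,y)\mid cuy-vx\le u_0\},\qquad\nu=\mu(\,\cdot\mid G).$$

As $c\to1$ and $z'\to z^*$, we have $u_0\to0$. Hence $\mu(G)\to1-D$, since hyperplanes are null. Also $z''$ is eventually interior to $G$. As $z''$ dominates $z_o$, the measure $\nu$ is then a population.

The support $S'$ of $\nu$ lies in $G$ and contains $z'$. Thus

$$\varphi_{S'}(\beta)/\beta\ge c\theta-u_0/\beta,$$

with equality at $\beta'$. The right side is strictly increasing, so $M(S')\subset(0,\beta']$ and $\nu$ has DRS.

If the true class is DRS, take instead $c<1$, $\beta'>1$ and $u_0<0$. The right side is then strictly decreasing, and $\nu$ has IRS.

In either case, condition on the whole sample falling in $G$. This is the change of measure familiar from Bahadur (1971). For a consistent sequence of methods it gives

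$$\Pr\nolimits_\mu\{\text{error}\}\ge\mu(G)^n\Pr\nolimits_\nu\{\text{the class of }\nu\text{ is named}\}=\mu(G)^n(1-o(1)).$$

Letting $\mu(G)\to1-D$ proves the lower bound. Since $B_n(D)=O(n^{d-2}(1-D)^n)$, Theorem 3 completes (13). □

### 5.3 The Loss over the Frontier

We now drop the margin condition and weigh each error by the input at stake.

Write a positive activity as $(\alpha\xi,\beta\zeta)$ with $e\xi=e\zeta=1$, and call $\omega=(\xi,\zeta)$ its *mix*. Fix a closed ball $\Omega$ in the $(d-2)$-dimensional set of positive mixes. For $d=2$ it is a single point of measure one. No DMU is singled out in this subsection, and DEA uses $\{Z_1,\dots,Z_n\}$.

Let $\varphi_\omega$, $c_\omega$ and $M_\omega$ denote $\varphi_S$, $\theta_C(S)$ and $M(S)$, computed with $(\xi,\zeta)$ in place of $z_o$. The class at $(\omega,\beta)$ is given by the position of $\beta$ relative to $M_\omega$. The input wasted by operating at scale $\beta$ is $g_\omega(\beta)=\varphi_\omega(\beta)-c_\omega\beta$. A method now names a class at every $(\omega,\beta)$, and its loss is

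$$(14)\qquad\mathcal L=\int_\Omega\int_1^2\min\{1,g_\omega(\beta)\}\,1\{\text{wrong class at }(\omega,\beta)\}\,d\beta\,d\omega .$$

Consider the following conditions, with constants $\kappa,K>0$.

- (a) For each $\omega\in\Omega$, $\varphi_\omega$ is finite on $[1,2]$ and $M_\omega$ meets $[1,2]$.
- (b) We have $d\mu\ge\kappa\,d\omega\,d\beta\,d\alpha$ on the strip $\omega\in\Omega$, $1\le\beta\le2$, $\varphi_\omega(\beta)\le\alpha\le\varphi_\omega(\beta)+1$.
- (c) The measure $\mu$ is supported in $[1/K,K]^d$ and has a density bounded by $K$.

**Theorem 6 (Minimax Loss)**

1. *Under* (a) *and* (b), *DEA satisfies $\mathrm E\mathcal L\le4\,\mathrm EN_C/(\kappa n)$, where $N_C$ is the number of CCR-efficient DMUs in the sample.*
2. *Under* (a)–(c), *DEA satisfies $\mathrm E\mathcal L\le Cn^{-2/d}$, where $C$ depends only on $d$, $\kappa$ and $K$.*
3. *Given $\Omega$, there are $\kappa,K,C'>0$ such that, for all large $n$, every method has $\mathrm E\mathcal L\ge C'n^{-2/d}$ at some $\mu$ satisfying* (a)–(c).

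*Proof.* Fix $\omega$. Let $\hat c$ be the sample counterpart of $c_\omega$, and put $\delta=\hat c-c_\omega\ge0$. The function $h(\beta)=\hat c\beta-\varphi_\omega(\beta)$ is concave.

By Theorem 2, applied with $(\xi,\beta\zeta)$ in place of $z_o$, errors occur only in the interval $J=\{\beta\in[1,2]\mid h(\beta)\ge0\}$. On $J$ we have $g_\omega\le2\delta$. By (a), $h\ge\delta$ somewhere in $J$. A nonnegative concave function on an interval has mean at least half its maximum. Hence the inner integral in (14) is at most

$$|J|\min\{1,2\delta\}\le4\int_J\min\{1,h\}\,d\beta .$$

The activities with $\varphi_\omega(\beta)\le\alpha<\varphi_\omega(\beta)+\min\{1,h(\beta)\}$ lie in the strip and outside the CCR technology of the sample. If $V$ is the $\mu$-mass outside that technology, (b) gives

$$(15)\qquad\mathcal L\le4V/\kappa .$$

A DMU outside the CCR technology of the other $n-1$ is CCR-efficient. The symmetry argument of Efron (1965) therefore gives $\mathrm EV\le\mathrm EN_C/n$. This proves the first part.

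For the second, project along rays onto the simplex $\{ez=1\}$, of dimension $d-1$. By (c), the projected law has a bounded density. Its mass outside the convex hull of the projected sample is at least $V$. For $d=2$ that mass has mean $2/(n+1)$.

For $d\ge3$ we argue as in Brunel (2020). By Bronshtein (1976), there is a family of at most $\exp(C\varepsilon^{-(d-2)/2})$ sets such that every convex subset of the simplex lies in a member whose volume exceeds its own by at most $\varepsilon$. A member that misses mass $t$ contains the sample with probability at most $\exp(-nt)$. A union bound, integrated over $t$, gives

$$\mathrm EV=O\bigl(\varepsilon+\varepsilon^{-(d-2)/2}/n\bigr).$$

Take $\varepsilon=n^{-2/d}$ and use (15).

For the third part we use Assouad's hypercube method (see Tsybakov, 2009). Let $\Gamma(x)=(x_1\cdots x_m)^{1/m}$ and $T_0=\{(x,y)\mid x\ge0,\ |y^+|\le\Gamma(x)\}$, where $y^+$ is the positive part of $y$. This is a constant returns technology, with input requirement $c^0_\omega=|\zeta|/\Gamma(\xi)$ per unit of scale.

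For mixes $\omega_j\in\Omega$, put $v_j=\nabla\Gamma(\xi_j)$, $u_j=\zeta_j/|\zeta_j|$ and

$$\chi_j(\omega)=c^0_\omega\bigl(v_j\xi-\Gamma(\xi)\bigr)+|\zeta|-u_j\zeta .$$

On compact sets of positive mixes, $\Gamma$ is strongly concave and $|\cdot|$ is strongly convex. So $\chi_j(\omega)$ lies between positive constant multiples of $|\omega-\omega_j|^2$ on $\Omega$. For small $\varepsilon$, we can therefore choose on the order of $\varepsilon^{-(d-2)/2}$ mixes $\omega_j$ such that the sets $\{\chi_j<\varepsilon\}\cap\Omega$ are disjoint.

Let $f_+(\beta)=2-\beta$ and $f_-(\beta)=\beta-1$. For a vector of signs $\tau$, let $T_\tau$ be the intersection of $T_0$ with the halfspaces $v_jx-u_jy\ge\varepsilon f_{\tau_j}(ey)$. For small $\varepsilon$ this set is convex and closed under free disposal. Over $\Omega\times[1,2]$ its frontier is

$$(16)\qquad\alpha=c^0_\omega\beta+\max_j\frac{\bigl(\varepsilon f_{\tau_j}(\beta)-\beta\chi_j(\omega)\bigr)^+}{v_j\xi}.$$

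Let $\mu_\tau$ be uniform, in the coordinates $(\omega,\beta,\alpha)$, on the region between (16) and the level $\alpha=2+2\max_\Omega c^0_\omega$. Its technology lies in $T_\tau$ and contains (16), so $\varphi_\omega$ is given by (16) on $[1,2]$.

At each mix at most one term of the maximum is ever positive, and that term vanishes at $\beta=1$ or $\beta=2$. Hence $c_\omega=c^0_\omega$, and (a)–(c) hold with constants independent of $\varepsilon$ and $\tau$.

Consider the set where $\chi_j(\omega)\le\varepsilon/8$ and $4/3\le\beta\le5/3$. There $g_\omega(\beta)\ge\varepsilon/(8v_j\xi)$, and the class is IRS if $\tau_j=+$ and DRS if $\tau_j=-$. The union of these sets has measure bounded away from zero.

Reversing one sign changes $\mu_\tau$ by $O(\varepsilon^{d/2})$ in total variation. Take $\varepsilon$ to be a small constant multiple of $n^{-2/d}$, so that the two sample laws are within $1/2$ of each other. At every point of the union, any method then errs with probability at least $1/4$ on average over $\tau$. Integration in (14) gives an average loss of at least a constant multiple of $\varepsilon$. □

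## 6 A Numerical Example

Tone's example has 14 hospitals, with two inputs and two outputs. Hospital H4 has BCC score 0.851 and is classified as IRS. Hospital H6, scaled by 0.4614, produces at least the outputs of H4 from at most 0.702 of its inputs. So $\theta_C\le0.702$. By Theorem 2, the class of H4 is correct in every convex technology containing the data in which its true score exceeds 0.702.

Table 1 lists the bound of Theorem 3 for $d=4$. The first column corresponds to one hospital compared with 13 others.

Table 1: The Error Bound $B_n(D)$ for $d=4$

| $D$ | $n=13$ | $n=50$ | $n=100$ | $n=200$ |
|---|---|---|---|---|
| 0.05 | 0.975 | 0.541 | 0.118 | 0.0023 |
| 0.10 | 0.866 | 0.112 | 0.0019 | $1.9\times10^{-7}$ |
| 0.20 | 0.502 | 0.0013 | $6.8\times10^{-8}$ | $5.4\times10^{-17}$ |

At margin 0.10, DEA errs with probability below 0.002 when $n=100$. When $n=13$, inequality (8) shows that every method errs with probability above 0.25 at some population with at least that margin.

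## 7 The Output Oriented and Other Cases

At a boundary point of a technology (1), consider all supporting inequalities $uy-vx\le u_0$ with $(v,u)\ge0$ and $(v,u)\ne0$. The class at that point is IRS if every $u_0$ is negative, DRS if every $u_0$ is positive, and CRS if some $u_0$ is zero. These cases are exhaustive by convexity.

Fix a continuous path from $z_o$ that leaves $T$, and along which inputs do not increase and outputs do not decrease. This covers the output oriented, directional and hyperbolic projections. Let $\hat z$ and $z^*$ be the last points of the path in $P(A_n)$ and in $T$.

**Theorem 7** *The class of $\hat z$ in $P(A_n)$ differs from that of $z^*$ in $T$ with probability at most $B_n(D(z^*))$.*

*Proof.* If the classes differ, we can choose supporting inequalities at $\hat z$ and at $z^*$ whose intercepts have a nonpositive product. Both inequalities hold on $A_n$. Since $z^*$ dominates $\hat z$, it lies on or beyond both hyperplanes.

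Some convex combination of the two has intercept zero. It satisfies $uy\le vx$ on $A_n$ and $uy^*\ge vx^*$. Positivity of the activities forces $u\ne0$ and $v\ne0$. No $Z_i$ outranks $z^*$ under these weights, and Lemma 2 applies. □

## 8 Comparisons with Other Methods

### 8.1 Tone (1996)

Tone's argument rests on the fact that a hyperplane supporting a projection also supports its reference DMUs. If one of those DMUs has IRS, every optimal $u_0$ for $z_o$ is therefore negative, and the DEA class is IRS. The same holds for DRS. So Tone's rule agrees with the DEA class whenever it reports nonconstant returns. By Theorem 3, it reports IRS or DRS wrongly with probability at most $B_n(D)$. We make no use of the case in which all reference DMUs have CRS.

### 8.2 Simar and Wilson (2002) and Related Work

Simar and Wilson (2002), Kneip, Simar and Wilson (2016), and Rønn-Nielsen, Kronborg and Asmild (2019) test hypotheses on returns to scale by the bootstrap, by central limit theorems and by permutations, respectively. Löthgren and Tambour (1999) bootstrap the scale efficiency of individual DMUs. These works calibrate tests under a null hypothesis, whereas Theorems 3–5 bound the error of the classification itself and compare it with other methods.

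Park, Jeong and Simar (2010) obtained the rate $n^{-2/d}$ for CCR scores when returns are constant. Theorem 6 obtains this rate for the loss (14) without that assumption.

### 8.3 Campi and Garatti (2008)

Binomial tails of the form (6) bound the violation probability of sampled convex programs (Campi and Garatti, 2008). Hayakawa, Lyons and Oberhauser (2023) relate halfspace depth to the sample size at which a random convex hull captures a point. Lemma 2 belongs to this line of work, and we do not claim it as new. Those bounds concern the convex hull or the sampled program. Our contribution is the reduction in Theorem 2 and the results of Section 5, in particular the proof in (9) that the binomial tail is asymptotically exact against all methods.

## 9 Conclusion

For convex technologies sampled independently and without noise, the reliability of an IRS or DRS classification is governed by the best rank of the true target. At a fixed margin below $1/3$, no method improves the worst error of DEA by any constant factor in large samples. Under the conditions of Theorems 5 and 6, DEA also has the best exponent at each population and the best order of loss over the frontier.

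The results have three limits. They say nothing about the probability of recognizing a true CRS class. The margin is not observed, and it may be very small in high dimension, so Corollary 1 does not remove the curse of dimensionality. Finally, the lower bounds have been proved for the input orientation only.
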